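# A direct proof of global convergence for error-aware trust regions and reduced-order topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Yano, Huang and Zahr for error-aware trust-region methods, and of its application to topology optimization with reduced-order models (ROMs) built on the fly. The trust-region argument exhibits a subsequence along which the predicted reduction per unit radius tends to zero, and it uses only a subset of the original assumptions. The application follows from one identity, which writes the ROM error as a product of two Lipschitz factors that vanish at the trust-region center. A four-element example shows that the unmodified residual norm, which is a valid trust-region constraint for compliance, is not valid for general objectives.

## 1. Introduction

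Most of the cost of topology optimization is spent on finite element solves, and many of these can be replaced by ROM solves if a trust region controls the resulting error. In an error-aware method the trust region is a sublevel set of an error indicator [2, 3, 4, 5]. Yano, Huang and Zahr [1] formulated such a method for convex constraints. Their main theorem states that the criticality measure has limit inferior zero from every starting point [1, Theorem 7], and they apply it to topology optimization [1, Theorem 8].

One class of convergence proofs is based on summing the radii. The proof in [1] assumes that the criticality measure stays away from zero and sums the radii, first over accepted and then over rejected steps. It then shows that the reduction ratios tend to one and reaches a contradiction. This scheme is taken from Kouri et al. [6] and is used again by Wen and Zahr [7].

A second class is the textbook one [8, Section 6.4], [9, Theorem 4.5], recently axiomatized by Rieussec and Bastin [10]. It computes a threshold radius below which every step is very successful. It propagates this threshold to a lower bound on all radii in terms of the criticality measure, and then counts the accepted steps.

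The first contribution of this work is a proof that needs neither the series nor the threshold and its propagation. If the radii stay away from zero, we look at the accepted steps. If they do not, we look at the steps that set a new smallest radius. In each case one inequality shows that the predicted reduction per unit radius tends to zero. The case distinction is Fletcher's [11, Theorem 5.1.1], and his is the closest earlier argument. He continues by passing to an accumulation point and expanding along short steps. Here the iterates may be unbounded and a small radius does not force a short step, but dividing the predicted reduction by the radius makes that continuation unnecessary.

The second contribution, and the larger saving, concerns the application. In [1] it rests on *a posteriori* estimates for the state, the objective and the gradient, on four verification lemmas with explicit second derivatives, and on the theory of the generalized Cauchy point. We replace these with one identity, one compactness argument and a step along a line segment. The identity uses an averaged adjoint and Galerkin orthogonality, which are standard in goal-oriented error estimation [12] and are also used in [1]. The simplification comes from subtracting the exact adjoint *at the center*, so that no reduced adjoint, adjoint residual or gradient error estimate is needed. No result of [1] or of trust-region theory is invoked.

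Sections 2 and 3 describe the design problem and the ROM. Section 4 states the convergence theorems, Section 5 gives the example, and Section 6 concludes. The appendices contain the proofs.

## 2. Density-based topology optimization

We use the formulation of [1], with Euclidean norms throughout. For a mesh with elements $\Omega_1,\dots,\Omega_N$ and a volume bound $V>0$, the feasible designs form the set

$$\mathcal C=\Big\{\psi\in[0,1]^N:\ \sum_e\psi_e|\Omega_e|\le V\Big\}.$$

This set is compact and convex and has interior points. The Helmholtz filter is a linear map $\rho=L\psi$, and the stiffness matrix is

$$K(\psi)=\sum_e\alpha(\rho_e)K_e,\qquad \alpha(t)=\rho_l+(1-\rho_l)t^3,\qquad 0<\rho_l<1,$$

where $K_e$ is the assembled contribution of element $e$.

As in [1], $K(\psi)$ is symmetric positive definite on $\mathcal C$, and the output $j$ is a twice continuously differentiable function of the displacement and the filtered density. We absorb the filter and write $j(u,\psi)$. For a load $f$, the state, the adjoint and the objective to be minimized are

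$$u(\psi)=K(\psi)^{-1}f,\qquad \lambda(\psi)=K(\psi)^{-1}\nabla_u j(u(\psi),\psi),\qquad J(\psi)=j(u(\psi),\psi).$$

Compliance is the output $j(u,\psi)=f^Tu$.

## 3. Projection-based model reduction

### 3.1. Galerkin reduced-order model

A reduced basis is a matrix $\Phi$ with orthonormal columns. Its state, residual and objective are the following functions of $\psi$:

$$u_\Phi=\Phi(\Phi^TK\Phi)^{-1}\Phi^Tf,\qquad r_\Phi=Ku_\Phi-f,\qquad J_\Phi=j(u_\Phi,\psi).$$

These definitions give, at every design,

$$\Phi^Tr_\Phi=0,\qquad u_\Phi-u=K^{-1}r_\Phi. \tag{1}$$

We call $\Phi$ *centered at* $\bar\psi\in\mathcal C$ if its range contains $u(\bar\psi)$ and $\lambda(\bar\psi)$.

### 3.2. Error estimation

**Theorem 1.** *There is a constant $A>0$, depending only on the problem, such that for all $\psi,\bar\psi\in\mathcal C$ and every $\Phi$ centered at $\bar\psi$,*

1. $\|\nabla^2J_\Phi(\psi)\|\le A$;
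2. $\|r_\Phi(\psi)\|\le A\|\psi-\bar\psi\|$;
3. $|J_\Phi(\psi)-J(\psi)|\le A\,\|r_\Phi(\psi)\|\,\|\psi-\bar\psi\|$;
4. *for compliance,* $|J_\Phi(\psi)-J(\psi)|\le A\|r_\Phi(\psi)\|^2$.

The proof is in Appendix C.

## 4. Global convergence of the error-aware trust-region method

### 4.1. The general method

In this subsection $\mathcal C\subset\mathbb R^N$ is any nonempty closed convex set and $F:\mathcal C\to\mathbb R$ is differentiable. The criticality measure is

$$\chi(x)=\max\{-\nabla F(x)^Td:\ x+d\in\mathcal C,\ \|d\|\le1\}.$$

**Algorithm 1** ([1, Algorithm 1]). Fix $x_0\in\mathcal C$ and constants

$$0<\Delta_0\le\Delta_{\max},\qquad 0<\gamma_1<\gamma_2<1,\qquad 0<\eta_1<\eta_2<1,\qquad \kappa\in(0,1),\qquad \kappa'>0.$$

For $k=0,1,\dots$, stop if $\chi_k:=\chi(x_k)=0$. Otherwise do the following.

1. Choose a twice continuously differentiable model $m_k:\mathcal C\to\mathbb R$ and a constraint $\vartheta_k:\mathcal C\to[0,\infty)$. Put
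$$\mathcal B_k=\{x\in\mathcal C:\vartheta_k(x)\le\Delta_k\},\qquad \beta_k=1+\sup_{\mathcal C}\|\nabla^2m_k\|.$$
2. Choose a candidate $\hat x_k\in\mathcal B_k$ whose predicted reduction satisfies the fraction of Cauchy decrease condition
$$p_k:=m_k(x_k)-m_k(\hat x_k)\ \ge\ \kappa\chi_k\min\Big[\frac{\chi_k}{\beta_k},\ \kappa'\Delta_k,\ 1\Big]. \tag{2}$$
3. Put $\varrho_k=(F(x_k)-F(\hat x_k))/p_k$. If $\varrho_k\ge\eta_1$, accept the candidate and set $x_{k+1}=\hat x_k$. Otherwise set $x_{k+1}=x_k$.
4. Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\varrho_k<\eta_1,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\varrho_k<\eta_2,\\ [\Delta_k,\Delta_{\max}]&\text{if }\varrho_k\ge\eta_2.\end{cases}$$

**Assumption 1.** There are constants $\beta,\zeta>0$ and $\nu>1$ such that, for all $k$,

1. $F$ is bounded below on $\mathcal C$;
2. $m_k(x_k)=F(x_k)$;
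3. $\beta_k\le\beta$;
4. $|F(x)-m_k(x)|\le\zeta\,\vartheta_k(x)^\nu$ for $x\in\mathcal B_k$.

These are Assumptions 2.2, 3.2, 3.4 and 4.4 of [1]. We first record when Step 2 can be carried out. This result corresponds to [1, Theorem 6] and is not used in the proof of convergence.

**Theorem 2.** *Suppose that $\beta_k<\infty$, that $\nabla m_k(x_k)=\nabla F(x_k)$, and that $\vartheta_k(x)\le G\|x-x_k\|$ on $\mathcal C$ for some $G>0$. Then some point of $\mathcal B_k$ satisfies (2) with $\kappa=1/2$ and $\kappa'=1/G$.*

The main theorem contains [1, Theorem 7].

**Theorem 3.** *Under Assumption 1, every infinite run of Algorithm 1 satisfies*
$$\liminf_{k\to\infty}\chi(x_k)=0.$$

Both proofs are in Appendix A.

**Remark 1.** Step 4 lets the radius jump to $\Delta_{\max}$ after one very successful step. The summation in [1, Lemma 2] bounds the radii in a run of rejections by the radius of the preceding accepted step, which overlooks this jump. Our proof uses no bound on the growth of the radius and also allows $\Delta_{\max}=\infty$.

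### 4.2. The method for topology optimization

Now take $F=J$, $x_k=\psi_k$ and $m_k=J_{\Phi_k}$, where $\Phi_k$ is any basis centered at $\psi_k$. The bases in [1, Algorithm 2] are of this kind, whatever number $n_k$ of compressed earlier snapshots they retain. Write

$$R=\|r_{\Phi_k}(\psi)\|,\qquad S=\|\psi-\psi_k\|.$$

We consider four trust-region constraints:

- **(a)** $\vartheta_k=R^{1-\epsilon}$ with a fixed $\epsilon\in(0,1)$, for any output;
- **(b)** $\vartheta_k=R$, for compliance;
- **(c)** $\vartheta_k=S$, for any output;
- **(d)** $\vartheta_k=\sqrt{RS}$, for any output.

Constraint (a) is the one on which the proof of [1, Theorem 8] is based; see [1, Lemma 1]. Constraints (b) and (c) are those used in the computations of [1]. Constraint (d) is suggested by Theorem 1.

**Lemma 1.** *Assumption 1 holds in cases (a)–(d). In cases (b)–(d), the hypotheses of Theorem 2 hold with $G$ independent of $k$.*

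The proof is in Appendix B.

**Theorem 4.** *In cases (a)–(d), from any feasible starting design and for any centered bases, every infinite run satisfies $\liminf_{k\to\infty}\chi(\psi_k)=0$. In cases (b)–(d), a candidate satisfying (2) with $\kappa=1/2$ and $\kappa'=1/G$ exists at every iteration.*

*Proof.* Lemma 1 supplies the hypotheses of Theorems 2 and 3. ∎

**Remark 2.** Algorithm 2 of [1] is displayed with $\vartheta_k=R$, that is, with $\epsilon=0$, and its authors note that their error assumption is then not satisfied. Case (b) closes this gap for compliance. For general outputs it cannot be closed: read with $\epsilon=0$, [1, Theorem 8] is false, as we now show.

## 5. Example: a four-element bar

Fix any constants $\eta_1,\eta_2,\gamma_1,\gamma_2,\kappa,\kappa'$. We construct a smooth output for which the method with $\vartheta_k=R$ never leaves a noncritical design, even though every subproblem is solved exactly.

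### 5.1. Setup

Divide $[0,4]$ into four unit linear elements. Clamp the nodes at $1$ and $3$, and apply unit loads at $0$ and $4$. Take $V=4$, so that $\mathcal C=[0,1]^4$. With $a_e=\alpha(\rho_e)$,

$$K=\operatorname{diag}(a_1,\ a_2+a_3,\ a_4),\qquad f=(1,0,1)^T.$$

The filter for $-\phi''+\phi=\psi$ is $L=B^TH^{-1}B$. Here $H$ is the sum of the $5\times5$ stiffness and mass matrices, and column $e$ of $B$ has the entry $1/2$ at both nodes of element $e$ and zeros elsewhere.

The matrix $H$ is positive definite with nonpositive off-diagonal entries, so $H^{-1}$ has nonnegative entries. Also $H\mathbf 1=B\mathbf 1$ and $B^T\mathbf 1=\mathbf 1$. Hence $L$ is symmetric, fixes $\mathbf 1$ and maps $[0,1]^4$ into itself. For $d=(-1,0,0,1)^T$ we have $Bd\ne0$, and therefore

$$(Ld)_4-(Ld)_1=d^TLd>0,\qquad \mathbf 1^TLd=0. \tag{3}$$

For a constant $M>0$ to be chosen, define

$$\ell=\frac{a_1-a_4}{a_1+a_4},\qquad j=\ell+u_2+M\big\|\rho-\tfrac12\mathbf 1\big\|^2(a_1u_1-1).$$

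Start at $\psi_0=\frac12\mathbf 1$ and retain no earlier snapshots ($n_k=0$). The state and adjoint at $\psi_0$ are nonzero multiples of $(1,0,1)^T$ and $(0,1,0)^T$. The basis they span gives

$$u_\Phi=\frac{2}{a_1+a_4}(1,0,1)^T,\qquad r_\Phi=\ell\,(1,0,-1)^T.$$

As long as the center is $\psi_0$, we thus have

$$J=\ell,\qquad m_k=\Big(1+M\big\|\rho-\tfrac12\mathbf 1\big\|^2\Big)\ell,\qquad R=\sqrt2\,|\ell|. \tag{4}$$

By (3), $J$ has a negative derivative along $d$ at the interior point $\psi_0$. So $\chi_0>0$, and $\chi_0$ does not depend on $M$.

### 5.2. Stagnation at a noncritical design

Consider the feasible segment $\frac34\mathbf 1+sd$, $0\le s\le\frac14$. By (3), $\|\rho-\frac12\mathbf 1\|^2\ge\frac14$ on this segment, and $\ell$ goes from $0$ to a negative value $\ell_*$. Choose

$$0<\Delta_0\le\sqrt2\,|\ell_*|,\qquad 1+\frac M4>\max\Big\{\frac1{\eta_1},\ \sqrt2\,\kappa\kappa'\chi_0\Big\}.$$

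Suppose that $\psi_k=\psi_0$ and $\Delta_k\le\Delta_0$. Some point of the segment has $\ell=-\Delta_k/\sqrt2$, and this point lies in $\mathcal B_k$. By (4), any global minimizer of $m_k$ on $\mathcal B_k$ therefore has

$$p_k\ge\Big(1+\frac M4\Big)\frac{\Delta_k}{\sqrt2}\ge\kappa\kappa'\chi_0\Delta_k,$$

so it satisfies (2). Its actual reduction is at most $|\ell|\le\Delta_k/\sqrt2$, so $\varrho_k\le(1+M/4)^{-1}<\eta_1$. The candidate is rejected and the radius shrinks. By induction, $\chi(\psi_k)=\chi_0>0$ for every $k$.

**Remark 3.** The example also explains why Theorem 4 does not assert the existence of candidates in case (a). There, (4) gives $p_0=O(\Delta_0^{1/(1-\epsilon)})=o(\Delta_0)$ on the trust region, so (2) cannot be met when $\Delta_0$ is small. Constraint (d) uses the residual and avoids both difficulties.

## 6. Conclusion

Global convergence of the error-aware trust-region method follows from one inequality at accepted steps and one at steps that set a new smallest radius. For topology optimization, the required model properties follow from a product formula for the ROM error and the compactness of the set of bases. The plain residual norm is a valid trust-region constraint for compliance. For general outputs it can be replaced by its geometric mean with the distance to the center.

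## Appendix A. Proofs for the trust-region method

*Proof of Theorem 2.* We take a step of Frank–Wolfe type [13]. Let $d$ attain the maximum that defines $\chi_k$, and let $t=\min[\chi_k/\beta_k,\ \Delta_k/G,\ 1]$. The point $x=x_k+td$ lies in $\mathcal C$ by convexity, and $\vartheta_k(x)\le Gt\le\Delta_k$. Taylor's theorem gives

$$m_k(x_k)-m_k(x)\ge t\chi_k-\tfrac12\beta_kt^2\ge\tfrac12t\chi_k.\qquad∎$$

*Proof of Theorem 3.* By (2) and Assumption 1.3,

$$q_k:=\frac{p_k}{\min[\Delta_k,1]}\ \ge\ \kappa\chi_k\min\Big[\frac{\chi_k}{\beta},\ \kappa',\ 1\Big]>0.$$

It therefore suffices to find a subsequence along which $q_k\to0$.

If $\inf_k\Delta_k>0$, take the accepted steps. There are infinitely many, since each rejection multiplies the radius by at most $\gamma_2<1$. The values $F(x_k)$ are nonincreasing and bounded below, so along these steps

$$\eta_1p_k\le F(x_k)-F(x_{k+1})\to0.$$

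Hence $q_k\to0$ along them.

If $\inf_k\Delta_k=0$, take the infinitely many $k$ with $\Delta_{k+1}<\min[\Delta_0,\dots,\Delta_k]$. Along these steps $\Delta_k\le\Delta_{k+1}/\gamma_1\to0$, and $\varrho_k<\eta_2$ because the radius shrinks. By Assumptions 1.2 and 1.4,

$$(1-\eta_2)p_k\le(1-\varrho_k)p_k=F(\hat x_k)-m_k(\hat x_k)\le\zeta\Delta_k^\nu.$$

Since $\nu>1$, again $q_k\to0$ along them. ∎

## Appendix B. Verification of the assumptions for topology optimization

*Proof of Lemma 1.* The continuous function $J$ is bounded below on the compact set $\mathcal C$. Theorem 1 gives

$$\beta_k\le1+A,\qquad R\le AS,\qquad |m_k-J|\le ARS\le A^2S^2.$$

Since $\mathcal C$ is convex and has interior points, the last bound shows that $m_k$ and $J$ have the same value and gradient at $\psi_k$. The remaining constants are read off from these inequalities and, in case (b), from part 4 of Theorem 1:

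| Case | $\vartheta_k$ | $\zeta$ | $\nu$ | $G$ |
|---|---|---|---|---|
| (a) | $R^{1-\epsilon}$ | $A\operatorname{diam}\mathcal C$ | $1/(1-\epsilon)$ | not claimed |
| (b) | $R$ | $A$ | $2$ | $A$ |
| (c) | $S$ | $A^2$ | $2$ | $1$ |
| (d) | $\sqrt{RS}$ | $A$ | $2$ | $\sqrt A$ |

∎

## Appendix C. Proof of the error estimates

*Proof of Theorem 1.* Define the averaged adjoint

$$z_\Phi(\psi)=K(\psi)^{-1}\int_0^1\nabla_uj\big((1-t)u(\psi)+t\,u_\Phi(\psi),\ \psi\big)\,dt.$$

For each of the finitely many possible basis sizes, the pairs $(\Phi,\psi)$ with $\Phi^T\Phi=I$ and $\psi\in\mathcal C$ form a compact set. On it, $K$ and $\Phi^TK\Phi$ are invertible, so $u$ and $u_\Phi$ are rational functions of $(\Phi,\psi)$ without poles. Since $j$ is twice continuously differentiable, the matrices $K^{-1}$, $\nabla^2J_\Phi$, $D_\psi r_\Phi$ and $D_\psi z_\Phi$ are continuous in $(\Phi,\psi)$. Let $A>0$ bound all their norms. This proves part 1, and it makes $r_\Phi$ and $z_\Phi$ Lipschitz with constant $A$ on the convex set $\mathcal C$.

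Let $\Phi$ be centered at $\bar\psi$. Then $u(\bar\psi)$ lies in the range of $\Phi$ and solves the Galerkin equations, so $u_\Phi(\bar\psi)=u(\bar\psi)$. Hence $r_\Phi(\bar\psi)=0$, which proves part 2.

It also follows that $z_\Phi(\bar\psi)=\lambda(\bar\psi)$. This vector lies in the range of $\Phi$, so by (1) it is orthogonal to $r_\Phi(\psi)$ for every $\psi$. The fundamental theorem of calculus, the second identity in (1) and the symmetry of $K$ now give

$$J_\Phi(\psi)-J(\psi)=z_\Phi(\psi)^Tr_\Phi(\psi)=\big(z_\Phi(\psi)-z_\Phi(\bar\psi)\big)^Tr_\Phi(\psi),$$

which proves part 3.

For compliance, $z_\Phi=u$. Since $u_\Phi^Tr_\Phi=0$ by (1), we obtain the classical identity [14]

$$J_\Phi-J=(u-u_\Phi)^Tr_\Phi=-r_\Phi^TK^{-1}r_\Phi,$$

which proves part 4. ∎
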